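# A SHORT PROOF OF GILBERT'S THEOREM ON THE POINT OF LEAST NORM IN A COMPACT CONVEX SET

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper gives a short proof of the main theorem of Gilbert [6, Theorem 2]. The theorem concerns an iterative procedure for finding the point of least norm in a compact convex set $K \subset E^n$, and it asserts convergence together with three computable error bounds. It is proved here in full: the contact function and the starting point are arbitrary, the step may be anywhere in Gilbert's interval, and $K$ may or may not contain the origin. The proof consists of three one-line chains of inequalities, each of which covers all of these situations at once. Two chains give the error bounds, and the third shows that a single scalar, which controls every limit in the theorem, tends to zero.

The procedure is a form of the method of Frank and Wolfe [5], and the ingredients of the proof are known. The bound on the squared error by the Frank–Wolfe gap occurs in [6] and in the work of Mitchell, Dem'yanov, and Malozemov [9]; see also [4, Proposition 3]. Showing that the gap vanishes by means of a descent inequality is standard [2, Chapter 13]. Bounding the step below by a multiple of the gap is a device from the study of Armijo rules, used for example in [1]. The closest precedent in aim is the simplification of Gilbert's argument by López and Dorronsoro [8], which treats disjoint convex hulls of finite sets. The contribution here is an arrangement of these ingredients which proves the whole theorem without case analysis, a recurrence for the error, or a continuity theorem.

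The material is arranged as follows: §2 records the two optimality conditions that are used; §3 describes the procedure and states the theorem; §4 contains the proof; §5 obtains Gilbert's rate of convergence without his restriction on the starting point; and §6 compares the argument with earlier ones.

**2. Preliminaries, the least norm problem.** The inner product in Euclidean space $E^n$ is written $x\cdot y$, and $|x| = (x\cdot x)^{1/2}$. Throughout, $K \subset E^n$ is nonempty, compact, and convex.

DEFINITION. A *contact function* of $K$ is a map $s(\cdot)$ from $E^n$ to $K$ such that $s(y)\cdot y = \max_{x\in K} x\cdot y$ for every $y$.

Equivalently,

$$z\cdot s(-z) \le z\cdot x, \qquad x \in K,\ z \in E^n. \tag{2.1}$$

By compactness $K$ has a point $z^*$ of least norm. For $x\in K$, the function $|z^* + t(x - z^*)|^2$ on $0\le t\le 1$ is smallest at $t = 0$, so its derivative there is nonnegative:

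$$|z^*|^2 \le x\cdot z^*, \qquad x\in K. \tag{2.2}$$

Since $|x-z^*|^2 = |x|^2 - 2x\cdot z^* + |z^*|^2$, it follows that

$$|x - z^*|^2 \le |x|^2 - x\cdot z^* \le |x|^2 - |z^*|^2, \qquad x\in K. \tag{2.3}$$

In particular $z^*$ is unique.

**3. The iterative procedure and its convergence theorem.** For $z\in K$ define the *gap* $g(z) = z\cdot(z - s(-z))$, and let

$$\beta(z) = \frac{g(z)}{|z - s(-z)|^2}, \qquad \gamma(z) = \frac{\max\{z\cdot s(-z),\,0\}}{|z|^2}, \tag{3.1}$$

where a quotient with zero denominator is taken to be zero. These are the functions $\beta$ and $\gamma$ of [6]. Inequality (2.1) with $x = z$ shows that $g(z)\ge 0$, $\beta(z)\ge 0$, and $0\le\gamma(z)\le 1$.

Fix $\delta$ with $0<\delta\le 1$. The procedure is

$$z_{k+1} = z_k + \alpha_k\,(s(-z_k) - z_k), \qquad k = 0, 1, 2, \dots, \tag{3.2}$$

where $\alpha_k$ is any number satisfying

$$\min\{\delta\beta(z_k),\,1\} \le \alpha_k \le \min\{(2-\delta)\beta(z_k),\,1\}. \tag{3.3}$$

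THEOREM 1 (Gilbert [6, Theorem 2]). *Let $K\subset E^n$ be nonempty, compact, and convex, let $s(\cdot)$ be any contact function of $K$, and let $0<\delta\le 1$. If $z_0\in K$ and $\{z_k\}$ satisfies (3.2) and (3.3), then the following hold, the inequalities for all $k\ge 0$ and the limits as $k\to\infty$:*

(i) $z_k\in K$,

(ii) $|z_{k+1}|\le |z_k|$ *and* $|z_k|\to|z^*|$,

(iii) $z_k\to z^*$,

(iv) $|z_k|\gamma(z_k)\le|z^*|$ *and* $|z_k|\gamma(z_k)\to|z^*|$,

(v) $|z_k - z^*|\le\sqrt{1-\gamma(z_k)}\,|z_k|$ *and* $\sqrt{1-\gamma(z_k)}\,|z_k|\to 0$,

(vi) $|s(-z_k) - z^*|\le|s(-z_k) - \gamma(z_k)z_k|$.

The decrease in (ii) is strict unless $z_k = z^*$, as (4.2) and (4.4) below show.

**4. Proof of Theorem 1.** Since $\beta\ge0$ on $K$, condition (3.3) gives $0\le\alpha_k\le 1$, and (i) follows from convexity by induction.

Fix $k$, write $z = z_k$, $s = s(-z_k)$, $\alpha=\alpha_k$, and let $g,\beta,\gamma$ denote the values of these functions at $z$. Whether or not a denominator vanishes, (3.1) gives

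$$\beta|z-s|^2 = g, \qquad \gamma|z|^2 = \max\{z\cdot s,\,0\}, \qquad \gamma\, z\cdot s = \gamma^2|z|^2.$$

*The error bounds.* The number $z\cdot z^*$ is at least $z\cdot s$ by (2.1), and at least $0$ by (2.2). Therefore

$$\gamma|z|^2 \le z\cdot z^*, \tag{4.1}$$

and the Schwarz inequality gives $\gamma|z|\le|z^*|$, the bound in (iv). Now (2.3), applied at $x = z$ and at $x = s$, yields

$$|z - z^*|^2 \le |z|^2 - z\cdot z^* \le (1-\gamma)|z|^2 \le g, \tag{4.2}$$

$$|s - z^*|^2 \le |s|^2 - |z^*|^2 \le |s|^2 - \gamma^2|z|^2 = |s - \gamma z|^2. \tag{4.3}$$

These contain the bounds in (v) and (vi).

*The limits.* As $K$ is bounded, there is an $M>0$, independent of $k$, with $|z-s|^2\le M$ and $g\le M$. Then $g/M$ exceeds neither $\beta$ nor $1$, so the left half of (3.3) gives $\alpha\ge\delta g/M$. The right half gives $\alpha|z-s|^2\le(2-\delta)g$. Hence

$$|z_k|^2 - |z_{k+1}|^2 = \alpha\,\bigl(2g - \alpha|z-s|^2\bigr) \ge \delta\alpha g \ge \delta^2 g^2/M. \tag{4.4}$$

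Thus $\{|z_k|^2\}$ decreases and so converges. The left side of (4.4) then tends to zero, which forces $g(z_k)\to0$. Every member of (4.2) therefore tends to zero, proving the limits in (ii), (iii), and (v). The limit in (iv) follows from those in (ii) and (v), because $0\le|z| - \gamma|z|\le\sqrt{1-\gamma}\,|z|$. This completes the proof.

**5. Rate of convergence.** This section is not needed for Theorem 1. It shows that the identity in (4.4) also gives the estimate of [6, Theorem 3], with the same constant. Let $\mu$ be the diameter of $K$.

THEOREM 2. *Under the hypotheses of Theorem 1, suppose that $\mu>0$, and put $\theta_0 = |z_0|^2 - |z^*|^2$. Then for $k\ge0$,*

$$|z_k - z^*|^2 \le |z_k|^2 - |z^*|^2 \le \theta_0\left(1 + \tfrac14\mu^{-2}\delta\theta_0 k\right)^{-1}. \tag{5.1}$$

Gilbert assumes in addition that $\theta_0\le 2\mu^2\delta^{-1}$. That assumption can be dropped because a step with $\alpha_k=1$ reduces the excess $|z_k|^2-|z^*|^2$ to at most $\mu^2$, an effect familiar from Frank–Wolfe theory (see the proof of [10, Theorem 4.4]).

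*Proof of Theorem* 2. The first inequality is in (2.3). For the second, put $\Gamma_k = |z_k|^2 - |z^*|^2$, a nonnegative nonincreasing sequence, and keep the notation of §4. By (2.1),

$$\Gamma_k = 2z\cdot(z - z^*) - |z - z^*|^2 \le 2g.$$

Suppose $\Gamma_{k+1}>0$, so that $g>0$ and $\beta>0$. It will be shown that

$$\Gamma_k - \Gamma_{k+1} \ge \tfrac14\mu^{-2}\delta\,\Gamma_k\Gamma_{k+1}. \tag{5.2}$$

If $\alpha\ge\delta\beta$, then $\alpha = \lambda\beta$ with $\delta\le\lambda\le2-\delta$, and so $\lambda(2-\lambda)\ge\delta$. The identity in (4.4) gives

$$\Gamma_k - \Gamma_{k+1} = \lambda(2-\lambda)\,g^2|z-s|^{-2} \ge \tfrac14\mu^{-2}\delta\,\Gamma_k^2,$$

which implies (5.2).

If $\alpha<\delta\beta$, then (3.3) forces $\alpha = 1$, and $\beta>1$. The same identity gives

$$\Gamma_k - \Gamma_{k+1} = 2g - |z-s|^2 \ge g \ge \tfrac12\Gamma_k, \qquad \Gamma_{k+1} = \Gamma_k - 2g + |z-s|^2 \le \mu^2,$$

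and these two inequalities imply (5.2).

Dividing (5.2) by $\Gamma_k\Gamma_{k+1}$ and summing shows that $\Gamma_k^{-1}\ge\theta_0^{-1} + \tfrac14\mu^{-2}\delta k$ whenever $\Gamma_k>0$. This is (5.1). When $\Gamma_k = 0$ the bound is trivial.

**6. Relation to earlier proofs.** The proof in [6, §4] runs through twenty numbered displays. It also calls on a preliminary theorem about $\beta$ and $\gamma$, which rests in turn on the continuity of the support function and a characterization of $z^*$ by support hyperplanes. It distinguishes whether $0\in K$, whether $z\cdot s>0$, and whether the step is cut off at $1$.

Two observations remove this apparatus. First, (4.1) holds regardless of the position of the origin or the sign of $z\cdot s$. It supplies all three error bounds, and it places the bound of (v) between the error and the gap, so that the limits in (iv) and (v) need no continuity of $\gamma$. Second, the estimate $\alpha\ge\delta g/M$ holds whether or not the step is cut off. The decrease therefore need not be minimized over the interval (3.3), nor compared with $|z_k|^2 - |z^*|^2$.

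Later treatments retain part of the apparatus even for the convergence statement alone. The analysis of Gilbert's procedure in [3, §3.1] takes $\delta = 1$, separates full steps from shorter ones, and solves a nonlinear recurrence for $|z_k| - |z^*|$. The gap estimates in [7] and [11, Theorem 4.9] make the same separation. The arguments in [10, Theorem 4.4] and [11, Theorem 3.2] avoid it, but they use a prescribed sequence of steps, or comparison with one, followed by an induction or a lemma on recurrences. These works have other aims, namely rates or more general objective functions, and the results just cited do not cover the full interval (3.3) or parts (iv)–(vi). The simplification in [8] is compared here only in scope: its setting corresponds to a polytope $K$ with $0\notin K$. In §4 the descent argument is the single line (4.4), and the remaining assertions are read from (4.1)–(4.3).
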